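# Minimax online learning for quantile regression with unbounded quantile functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal learning rate for kernel-based online quantile regression under the approximation and noise conditions of Hu, Xiang and Zhou (2012), which allow the quantile function to be unbounded. If the approximation error is $O(\lambda^\gamma)$, the minimax $L^2$ rate is $T^{-\gamma/(2+2\gamma)}$ for $\gamma>1/2$ and $(\log T/T)^{(3\gamma-1)/(2+2\gamma)}$ for $1/3<\gamma\le 1/2$. An online algorithm that knows none of the parameters in these conditions attains this rate and its $L^q$ analogues. For $\gamma<1$, the usual gradient algorithm misses it by a power of $T$ under every choice of polynomially decaying parameters. For bounded noise, $O(\log T)$ gradient runs with different insensitive parameters recover the exponent.

**Keywords:** Quantile regression; Online learning; Insensitive pinball loss; Reproducing kernel Hilbert space; Minimax rate; Error analysis

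## 1. Introduction

We study how accurately a conditional quantile function can be learned online when neither the response nor the quantile function is assumed to be bounded.

*Quantile regression* (Koenker and Bassett, 1978) is formulated as follows. Let $X$ be a complete separable metric space and $\rho$ a Borel probability measure on $X\times\mathbb R$ with $\int|y|\,d\rho<\infty$. Write $\rho_X$ for its marginal on $X$ and $\rho_x$ for its conditional distributions. For $0<\tau<1$, the *quantile regression function* $f^*=f_{\rho,\tau}$ satisfies
$$\rho_x\{y\le f^*(x)\}\ge\tau,\qquad \rho_x\{y\ge f^*(x)\}\ge1-\tau .$$
It is to be learned from observations $z_t=(x_t,y_t)$, $t=1,\dots,T$, drawn independently from $\rho$. The norm of $L^q_{\rho_X}$ is denoted by $\|\cdot\|_q$.

Let $K$ be a Mercer kernel on $X$ with $0<\kappa=\sup_x\sqrt{K(x,x)}<\infty$. Let $\mathcal H_K$ be its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$, so that $\|g\|_\infty\le\kappa\|g\|_K$. Hu et al. (2012) analyzed gradient descent for the $\epsilon_t$-insensitive pinball loss. It starts from $g_1=0$ and sets
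$$
\begin{aligned}
g_{t+1}&=(1-\lambda_t\eta_t)g_t-\eta_td_tK_{x_t},\\
d_t&=(1-\tau)\mathbf 1\{g_t(x_t)-y_t>\epsilon_t\}-\tau\mathbf 1\{g_t(x_t)-y_t\le-\epsilon_t\}.
\end{aligned}\tag{1.1}
$$
Their main theorem assumes an approximation error of order $\lambda^\gamma$, a lower bound for the conditional mass near the quantile, and Hölder continuity of the conditional distribution functions. For
$$\eta_t=t^{-(2+4\gamma)/(5+5\gamma)},\qquad\lambda_t=t^{-2/(5+5\gamma)},\qquad\epsilon_t=t^{-\beta}\tag{1.2}$$
with $\beta$ large enough, it states that $\mathbb E\|g_{T+1}-f^*\|_2=O(T^{-\gamma/(5+5\gamma)})$.

Better rates are known for bounded problems. For Lipschitz losses, Lin and Zhou (2018) obtained an excess risk of order $T^{-\gamma/(1+\gamma)}$, up to a logarithm. If the response is bounded and the output is clipped, the comparison inequality of Steinwart and Christmann (2011) turns this into the $L^2$ exponent $\gamma/(2+2\gamma)$. The latter paper also gives batch rates under eigenvalue decay. More recently, online quantile regression has been studied for linear models by Shen et al. (2025) and for bounded additive Sobolev functions by Zhan (2026).

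The conditions of Hu et al. (2012), however, allow $f^*$ to be unbounded whenever $\gamma<1$. The pinball risk charges large errors only linearly, so it no longer controls the $L^2$ error. We therefore use an algorithm that treats errors of each size separately.

Let $\{e_i\}$ be an orthonormal basis of the separable space $\mathcal H_K$, and let $\omega=(\omega_i)$ have independent standard normal entries. Put $G(\omega,x)=\kappa^{-1}\sum_i\omega_ie_i(x)$, with value $0$ where the series diverges. For each $x$, this is a centered normal variable with variance $K(x,x)/\kappa^2\le1$. Define the insensitive sign function
$$\phi(v)=\operatorname{sgn}(v)\min\{(|v|-4)_+,1\}.$$
For $a=(j,k,l,\omega)$ with $j\in\mathbb Z$ and $k,l\in\mathbb N=\{1,2,\dots\}$, set
$$B_a(x,u)=2^{-k}\phi\left(\frac{G(\omega,x)}{\sqrt{2l}}-\frac u{2^j}\right).$$
Let $\mu_1$ be the law of $a$ under which $(j,k,l)$ has probability $\frac13 2^{-|j|-k-l}$ and is independent of $\omega$.

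**Definition 1.** The *online betting algorithm* is given, for $t=1,2,\dots$, by
$$
\begin{aligned}
f_t(x)&=\min\Big\{u\in\mathbb R:\int B_a(x,u)\,d\mu_t(a)=0\Big\},\\
d\mu_{t+1}(a)&=\Big[1+\big(\tau-\mathbf 1\{y_t\le f_t(x_t)\}\big)B_a(x_t,f_t(x_t))\Big]d\mu_t(a).
\end{aligned}\tag{1.3}
$$
We write $\bar f_n(x)$ for the lower median of $f_1(x),\dots,f_n(x)$.

One may view $a$ as a gambler who bets on the sign of the residual, but abstains when the forecast is within $4\cdot2^j$ of the gambler's own guess. The forecast balances all bets. Our estimator $\hat f_T$ is $\bar f_{\lfloor T/2\rfloor}$, truncated at a level selected in one pass over the remaining observations (Definition 4).

The purpose of this paper is to show that $\hat f_T$ is minimax optimal, including logarithmic factors. The main new tool is Theorem 2, which bounds $\rho_X\{|\bar f_n-f^*|>h\}$ in terms of the approximation error at all levels $h$ simultaneously.

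Several ingredients come from earlier work. The closest is the window median with density updates of Paes Leme et al. (2022), introduced for finite-dimensional contextual search at a single scale. Choosing a forecast so that total capital cannot grow is defensive forecasting (Vovk et al., 2005). Linear multiplicative updates and mixtures over their step sizes appear in Cesa-Bianchi et al. (2007) and Koolen and van Erven (2015). Shifting a Gaussian prior is the device behind PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002). The two regimes in our rates resemble the regular and sparse zones of wavelet estimation (Donoho et al., 1996).

## 2. Error analysis and effects of the approximation exponent

Let $\psi_\tau(u)=(1-\tau)u_++\tau(-u)_+$ be the pinball loss. The *excess generalization error* of $g$ is
$$\Delta(g)=\int\big[\psi_\tau(g(x)-y)-\psi_\tau(f^*(x)-y)\big]\,d\rho .$$

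**Definition 2.** The *approximation error* is
$$\mathcal D(\lambda)=\min_{g\in\mathcal H_K}\Big\{\Delta(g)+\frac\lambda2\|g\|_K^2\Big\},\qquad\lambda>0,$$
and $f_\lambda$ denotes the minimizer.

We assume that, for some $\mathcal D_0>0$ and $0<\gamma\le1$,
$$\mathcal D(\lambda)\le\mathcal D_0\lambda^\gamma,\qquad\forall\lambda>0.\tag{2.1}$$
The noise condition is a uniform version of the one in Steinwart and Christmann (2011).

**Definition 3.** Let $\xi>1$. The measure $\rho$ has a *$\tau$-quantile of type $\xi$* if there is $b>0$ such that, for all $x\in X$ and $0<v\le1$,
$$\rho_x\big((f^*(x),f^*(x)+v)\big)\ge bv^{\xi-1},\qquad\rho_x\big((f^*(x)-v,f^*(x))\big)\ge bv^{\xi-1}.\tag{2.2}$$

This makes the quantile unique and forces $b\le\tau_0:=\min\{\tau,1-\tau\}$. Condition (2.7) of Hu et al. (2012) is the case $\xi=2$, with $b=b_\tau\min\{w_\tau,1\}$ in their notation.

Our main result follows. Its two parts are proved in Sections 5 and 6.

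**Theorem 1.** *Let $1/3<\gamma\le1$ and*
$$R_T=\begin{cases}T^{-\gamma/(2+2\gamma)}&\text{if }1/2<\gamma\le1,\\[2pt] (\log T/T)^{(3\gamma-1)/(2+2\gamma)}&\text{if }1/3<\gamma\le1/2.\end{cases}$$

(a) *Assume (2.1), and (2.2) with $\xi=2$. The estimator $\hat f_T$, whose construction uses only $K$, $\tau$ and the sample, satisfies*
$$\big(\mathbb E\|\hat f_T-f^*\|_2^2\big)^{1/2}\le CR_T,\qquad T\ge6,$$
*where $C$ depends only on $\kappa,\mathcal D_0,\gamma,b$.*

(b) *There are $X$, $K$ and $c>0$ such that, for all large $T$, every estimator $\tilde f$ based on $T$ observations has*
$$\mathbb E\|\tilde f-f^*\|_2\ge cR_T$$
*for some $\rho$ satisfying the assumptions of (a) with $\mathcal D_0=1$ and $b=\tau_0/8$. This $\rho$ can be taken to have conditional densities bounded by $1$ and $\int|y|\,d\rho\le4$.*

**Remark 1.** Part (a) needs no continuity of the conditional distribution functions, and part (b) shows that Lipschitz continuity would not improve the rate. For $\gamma\ge1/2$, the exponent is $5/2$ times the one stated by Hu et al. (2012). It is larger than theirs whenever $\gamma>5/13$. For $1/3<\gamma\le5/13$, part (b) shows that no estimator achieves their stated rate uniformly over the class. Optimality here is capacity independent: a particular kernel may permit faster rates.

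**Remark 2.** Truncating an estimator with the known excess risk $T^{-\gamma/(1+\gamma)}$ gives a weaker bound when $\gamma<1$. By (3.2) and Lemma 1 below, truncation at $H\ge1$ bounds the squared $L^2$ error by a multiple of
$$HT^{-\gamma/(1+\gamma)}+H^{-(3\gamma-1)/(1-\gamma)}.$$
The best $H$ gives the $L^2$ exponent $(3\gamma-1)/(4+4\gamma)$. Theorem 1 improves this for every $1/3<\gamma<1$ and doubles it for $\gamma\le1/2$.

The next example, proved in Section 6, explains both the restriction $\gamma>1/3$ and the change of algorithm.

**Example 1.** Let $0<\gamma<1$, $X=\mathbb N$, $K(x,x')=\mathbf 1\{x=x'\}$ and $\rho_X(\{i\})=2^{-i}$. Let $f^*(i)=2^{i(1-\gamma)/(1+\gamma)}$, and let $y-f^*(x)$ be uniform on $[-\tau,1-\tau]$ given $x$. Then $\int|y|\,d\rho<\infty$, (2.1) holds, (2.2) holds with $\xi=2$, and the conditional densities are bounded by $1$. Moreover:

(a) If $\gamma\le1/3$, then $f^*\notin L^2_{\rho_X}$.

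(b) If $\gamma>1/3$, algorithm (1.1) with parameters (1.2) satisfies
$$\mathbb E\|g_{T+1}-f^*\|_2\ge cT^{-(3\gamma-1)/(10+10\gamma)}.$$

(c) Let $\gamma>1/3$, $\eta_t=\eta_1t^{-\alpha}$, $\lambda_t=\lambda_1t^{-\theta}$ and $\epsilon_t=\epsilon_1t^{-\beta}$, with any $\eta_1,\alpha,\theta,\beta>0$ and $\lambda_1,\epsilon_1\ge0$. Then
$$\limsup_{T\to\infty}\,T^{(3\gamma-1)/(6\gamma+2)}\,\mathbb E\|g_T-f^*\|_2>0.$$

**Remark 3.** Parts (a) and (b) show that the $L^2$ bound in Theorem 1 of Hu et al. (2012) fails as stated for every $\gamma<1$. Their Lemma 4 applies Theorem 2.7 of Steinwart and Christmann (2011) to arbitrary functions and responses, whereas that theorem requires values in $[-1,1]$. Part (c) shows that retuning these parameters cannot give the optimal exponent. At $\gamma=1/2$, for instance, algorithm (1.1) is limited to $1/10$, while Theorem 1 gives $1/6$.

**Remark 4.** Algorithm (1.3) requires integration against $\mu_t$, and we do not give a polynomial-time implementation. Section 7 attains the exponent of Theorem 1 in polynomial time when the noise $y-f^*(x)$ is bounded, as it is in Example 1. We leave open whether this is possible for general noise.

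From now on, $C$ and $c$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $\kappa,\mathcal D_0,\gamma,b,\xi$ and the norm index $q$. We write
$$\sigma=\frac{1-\gamma}{1+\gamma},\qquad m(v)=b\min\{v,1\}^{\xi-1}.$$

## 3. Insensitive analysis of a single bet

Let $F_x$ be the distribution function of $\rho_x$. The conditional excess risk of a value $u$ is the nonnegative convex function
$$\Delta_x(u)=\int_{f^*(x)}^u(F_x(v)-\tau)\,dv,$$
and $\Delta(g)=\int\Delta_x(g(x))\,d\rho_X$. Condition (2.2) gives
$$F_x(f^*(x)+v)-\tau\ge m(v),\qquad\tau-F_x(f^*(x)-v)\ge m(v),\qquad v>0.\tag{3.1}$$
Integration and Markov's inequality then yield, for every $h>0$,
$$\Delta_x(u)\ge m(h)\big(|u-f^*(x)|-h\big)_+,\qquad\rho_X\{|g-f^*|>2h\}\le\frac{\Delta(g)}{h\,m(h)}.\tag{3.2}$$

We first determine how large $f^*$ can be.

**Lemma 1.** *Assume (2.1) and (2.2), and let $A=\kappa\sqrt{2\mathcal D_0}+2\max\{1,\mathcal D_0/b\}$. For $0<\delta\le1$,*
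$$\rho_X\{|f^*|>A\delta^{-\sigma}\}\le\delta.\tag{3.3}$$
*If $q\ge1$, $q\sigma<1$ and $\rho_X(S)\le\delta$, then*
$$\int_S|f^*|^q\,d\rho_X\le\frac{A^q}{1-q\sigma}\,\delta^{1-q\sigma}.\tag{3.4}$$

**Proof.** For $\lambda=\delta^{2/(1+\gamma)}$, condition (2.1) gives $\Delta(f_\lambda)\le\mathcal D_0\delta^{1-\sigma}$ and $\|f_\lambda\|_\infty\le\kappa\sqrt{2\mathcal D_0}\,\delta^{-\sigma}$. Apply (3.2) to $f_\lambda$ with $h=\max\{1,\mathcal D_0/b\}\delta^{-\sigma}$. Since $m(h)=b$, we obtain (3.3).

Thus the decreasing rearrangement of $|f^*|$ is at most $As^{-\sigma}$ at each $s\in(0,1]$. Integrating its $q$th power over $(0,\delta)$ proves (3.4). □

The next proposition bounds the expected gain of a gambler whose guess is centered at $w$, against a forecast $u$. The cost of an inaccurate center is only its excess risk divided by the insensitive parameter, however large $u$, $w$ and $y$ may be.

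**Proposition 1.** *Assume (2.2). Fix $x\in X$, $u,w\in\mathbb R$, $\epsilon>0$ and $l\in\mathbb N$. Put $m=m(\epsilon)$ and $v=(w-u)/\epsilon$. Let $y\sim\rho_x$, and let $Z$ be an independent centered normal variable with variance at most $1/(2l)$. For $0<\eta\le m/2$,*
$$\frac1\eta\,\mathbb E\log\big[1+\eta(\tau-\mathbf 1\{y\le u\})\phi(v+Z)\big]\ge\frac m4\mathbf 1\{|v|\ge6\}-\frac{3m}2e^{-l}-\frac{2\Delta_x(w)}\epsilon .\tag{3.5}$$

**Proof.** Let $\bar\phi(v)=\mathbb E\phi(v+Z)$. This function is odd, nondecreasing, $1$-Lipschitz and bounded by $1$. Since $2\mathbb P(Z<-1)=\mathbb P(|Z|>1)\le e^{-l}$,
$$|\bar\phi(v)|\le e^{-l}\ \text{ if }|v|\le3,\qquad|\bar\phi(v)|\ge1-e^{-l}\ge\tfrac12\ \text{ if }|v|\ge6.\tag{3.6}$$
For $v\ge0$, the value $\phi(v+Z)$ can be negative only if $Z<-1$. By symmetry it follows that, for all $v$,
$$\mathbb E\phi(v+Z)^2\le\mathbb E|\phi(v+Z)|\le|\bar\phi(v)|+e^{-l}.\tag{3.7}$$
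We claim that
$$\bar\phi(v)(\tau-F_x(u))\ge m\big(|\bar\phi(v)|-e^{-l}\big)-\frac{2\Delta_x(w)}\epsilon.\tag{3.8}$$

Suppose first that $|v|\le3$. Since $F_x(u)-\tau$ is a subgradient of $\Delta_x$ at $u$,
$$(w-u)(\tau-F_x(u))\ge\Delta_x(u)-\Delta_x(w)\ge-\Delta_x(w).$$
Also $\bar\phi(v)=\vartheta v$ for some $\vartheta\in[0,1]$. So the left side of (3.8) is at least $-\Delta_x(w)/\epsilon$, and (3.8) follows from (3.6).

For $|v|>3$, it is enough to prove
$$\operatorname{sgn}(v)(\tau-F_x(u))\ge m-2\Delta_x(w)/\epsilon\tag{3.9}$$
and multiply by $|\bar\phi(v)|\le1$.

Let $v>3$. If $u\le f^*(x)-\epsilon$, then (3.9) follows from (3.1). Otherwise $w-\epsilon\ge\max\{u,f^*(x)+\epsilon\}$, and hence
$$\Delta_x(w)\ge\epsilon\big(F_x(w-\epsilon)-\tau\big)\ge\epsilon\max\{m,F_x(u)-\tau\}.$$
This also gives (3.9).

Let $v<-3$. If $u\ge f^*(x)+\epsilon$, we again use (3.1). Otherwise $w+\epsilon\le\min\{u,f^*(x)-\epsilon\}$, and
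$$\Delta_x(w)\ge\epsilon\big(\tau-F_x(w+\epsilon)\big)\ge\epsilon\max\{m,\tau-F_x(u)\}.$$
This completes the proof of (3.8).

Finally, $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. By (3.7) and (3.8), the left side of (3.5) is at least
$$(m-\eta)|\bar\phi(v)|-(m+\eta)e^{-l}-2\Delta_x(w)/\epsilon .$$
The bound $\eta\le m/2$ and (3.6) give (3.5). □

## 4. One-step iteration and key tail estimate

Each step of (1.3) preserves total mass, which limits the cumulative gain of any group of gamblers. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Lemma 2.** *Algorithm (1.3) is well defined, and every $\mu_t$ is a probability measure. For every sample and every probability measure $Q\ll\mu_1$,*
$$\sum_{t=1}^n\int\log\frac{d\mu_{t+1}}{d\mu_t}\,dQ\le\mathrm{KL}(Q\|\mu_1).\tag{4.1}$$

**Proof.** Suppose $\mu_t$ is a probability measure. The function $u\mapsto\int B_a(x,u)\,d\mu_t(a)$ is nonincreasing. By dominated convergence, it is continuous and tends to $\pm\int2^{-k}d\mu_t$ as $u\to\mp\infty$. It therefore has a smallest zero. This zero is measurable in $x$ and the sample, because $f_t(x)\le u$ exactly when the integral at $u$ is nonpositive.

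The update factor in (1.3) lies in $[1/2,3/2]$, and its $\mu_t$-integral is $1$ by the choice of $f_t(x_t)$. So $\mu_{t+1}$ is a probability measure. By Jensen's inequality, the left side of (4.1) minus the right side is at most
$$\log\int\frac{d\mu_{n+1}/d\mu_1}{dQ/d\mu_1}\,dQ\le0.\qquad\square$$

We can now prove the key estimate, which does not require (2.1).

**Theorem 2.** *Assume (2.2). Let $n,l\in\mathbb N$, $j\in\mathbb Z$, $\epsilon=2^j$ and $m=m(\epsilon)$. Then*
$$\mathbb E\,\rho_X\{|\bar f_n-f^*|>8\epsilon\}\le\frac{18}{\epsilon m}\,\mathcal D\!\left(\frac{4\kappa^2l}{\epsilon mn}\right)+\frac{32\big(|j|+l+\log(12/m)\big)}{m^2n}+12e^{-l}.\tag{4.2}$$

**Proof.** Put $\lambda=4\kappa^2l/(\epsilon mn)$ and $g=f_\lambda$. Choose $k\in\mathbb N$ with $\eta=2^{-k}\in(m/4,m/2]$. Let $Q$ fix the indices $(j,k,l)$ and make the $\omega_i$ independent normal variables with variance $1$ and means $\kappa\sqrt{2l}\langle g,e_i\rangle_K/\epsilon$.

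The means are square summable, so $Q\ll\mu_1$. The shift contributes half the sum of their squares to the divergence. Hence
$$\mathrm{KL}(Q\|\mu_1)=\log\big(3\cdot2^{|j|+k+l}\big)+\frac{l\kappa^2\|g\|_K^2}{\epsilon^2}\le\Lambda+\frac{l\kappa^2\|g\|_K^2}{\epsilon^2},$$
where $\Lambda=|j|+l+\log(12/m)$.

Under $Q$, the variable $B_a(x,u)$ has the law of $\eta\phi((g(x)-u)/\epsilon+Z)$, with $Z$ as in Proposition 1. The measure $Q$ is nonrandom, and $f_t$ depends only on $z_1,\dots,z_{t-1}$. We may therefore apply Proposition 1 to each term of (4.1), conditionally on $z_1,\dots,z_{t-1},x_t$, with $u=f_t(x_t)$ and $w=g(x_t)$. Taking expectations and using $\eta>m/4$, we obtain
$$\frac1n\sum_{t=1}^n\mathbb E\,\rho_X\{|f_t-g|\ge6\epsilon\}\le\frac{16\,\mathrm{KL}(Q\|\mu_1)}{m^2n}+6e^{-l}+\frac{8\Delta(g)}{\epsilon m}.$$
Adding the bound $\rho_X\{|g-f^*|>2\epsilon\}\le\Delta(g)/(\epsilon m)$ from (3.2) gives
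$$\frac1n\sum_{t=1}^n\mathbb E\,\rho_X\{|f_t-f^*|>8\epsilon\}\le\frac9{\epsilon m}\Big(\Delta(g)+\frac\lambda2\|g\|_K^2\Big)+\frac{16\Lambda}{m^2n}+6e^{-l}.$$
If $|\bar f_n(x)-f^*(x)|>8\epsilon$, the same inequality holds for at least half of the values $f_t(x)$. Multiplying by $2$ proves (4.2). □

For $n\ge3$, write
$$r(h)=\rho_X\{|\bar f_n-f^*|>h\},\qquad q_0=\xi(1+\gamma),\qquad h_n=n^{-\gamma/q_0},\qquad\delta=\frac{\log n}n .$$

**Corollary 1.** *Under (2.1) and (2.2),*
$$\mathbb E\,r(h)\le\begin{cases}C(h_n/h)^{q_0}\log^\gamma(eh/h_n)&\text{if }h_n\le h\le1,\\[2pt] C\big(h^{-1-\gamma}\delta^\gamma+\delta\big)&\text{if }h\ge1.\end{cases}\tag{4.3}$$

**Proof.** Apply Theorem 2 with $\epsilon=2^j\in(h/16,h/8]$.

For $h_n\le h\le1$, take $l=\lceil q_0\log(eh/h_n)\rceil$. Here $m\asymp h^{\xi-1}$, so the first term of (4.2) is at most
$$Ch^{-\xi}\Big(\frac l{h^\xi n}\Big)^\gamma=Cl^\gamma(h_n/h)^{q_0}.$$
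Since $|j|+\log(12/m)\le Ch^{-2}$, the second term is at most $Ch^{-\xi}\,l/(h^\xi n)$. Now $h^\xi n\ge\sqrt n$ and $l\le C\log n$, so $l/(h^\xi n)\le C$. The second term therefore obeys the same bound as the first. The third is at most $12(h_n/h)^{q_0}$.

For $1\le h\le n$, take $l=\lceil\log n\rceil$ and note that $m\asymp1$ and $|j|\le C\log n$. For $h>n$, use $\mathbb E\,r(h)\le\mathbb E\,r(n)\le C\delta$. □

## 5. Estimating the total error

The term $\delta$ in (4.3) does not decay with $h$, so we truncate before integrating. Lemma 1 suggests the level
$$H=A\delta^{-\sigma}.$$
As $H$ is unknown, we select a level by testing whether the large values of $\bar f_n$ are supported by new data. The tests are betting tests in the sense of Shafer (2021).

**Definition 4.** Fix $q\ge1$, with $q=2$ for Theorem 1. Let $n=\lfloor T/2\rfloor$ and $\mathcal G=\{1,2,4,\dots\}\cap[1,n]$. For $h\in\mathcal G$, put
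$$U_h(x,y)=\mathbf 1\{\bar f_n(x)>4h\}\big(\tau-\mathbf 1\{y\le2h\}\big)+\mathbf 1\{\bar f_n(x)<-4h\}\big(\mathbf 1\{y\le-2h\}-\tau\big),$$
$$W_h=\sum_{k\ge1}2^{-k}\prod_{t=n+1}^{2n}\big(1+2^{-k}U_h(z_t)\big).$$
Let $\hat H$ be the largest $h\in\mathcal G$ with $W_h\ge n^{q+3}$, or $1$ if there is none. The value $\hat f_T(x)$ is the projection of $\bar f_n(x)$ onto $[-10\hat H,10\hat H]$.

**Lemma 3.** *Assume (2.1), (2.2) and $n\ge3$. Conditionally on $z_1,\dots,z_n$, with probability at least $1-2n^{-q-1}$, we have $\hat H\le H$ and*
$$\rho_X\{|f^*|>5h\}\le C(r(h)+\delta)\qquad\text{for all }h\in\mathcal G\text{ with }h>\hat H.\tag{5.1}$$

**Proof.** All expectations in this proof are conditional on $z_1,\dots,z_n$.

If $|f^*(x)|\le h$, then $\int U_h\,d\rho_x\le0$. For $h>H$, (3.3) therefore gives $\mathbb EU_h\le\delta$ and $\mathbb EW_h\le e^{n\delta}=n$. Since $H\ge1$ and $|\mathcal G|\le n$, Markov's inequality and a union bound give $\mathbb P(\hat H>H)\le n^{-q-1}$.

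Next fix $h\in\mathcal G$ and let $p=\rho_X\{|\bar f_n|>4h\}$. Suppose $|\bar f_n(x)|>4h$ and $|\bar f_n(x)-f^*(x)|\le h$. Then $f^*(x)$ has the sign of $\bar f_n(x)$ and $|f^*(x)|>3h$, so $\int U_h\,d\rho_x\ge b$ by (3.1). Consequently,
$$\mathbb EU_h\ge bp-2r(h),\qquad\mathbb EU_h^2\le p.$$

Assume $p\ge4r(h)/b+C_1\delta$, and choose $\eta=2^{-k}\in(b/16,b/8]$. Since $(1+s)^{-1}\le1-s+2s^2$ for $|s|\le1/2$,
$$\mathbb E(1+\eta U_h)^{-1}\le1-\eta bp/2+2\eta^2p\le e^{-b^2p/64}.$$
We have $W_h\ge\eta\prod_t(1+\eta U_h(z_t))$. Markov's inequality for the reciprocal of this product gives
$$\mathbb P(W_h<n^{q+3})\le\frac{16}b\,n^{q+3-b^2C_1/64}\le n^{-q-2},$$
provided $C_1=C_1(b,q)$ is large enough.

Outside a further event of probability at most $n^{-q-1}$, every $h\in\mathcal G$ with $h>\hat H$ thus has $p<4r(h)/b+C_1\delta$. Since $\rho_X\{|f^*|>5h\}\le p+r(h)$, this proves (5.1). □

The general form of our error bound is as follows.

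**Theorem 3.** *Assume (2.1) and (2.2). Let $q\ge1$ satisfy $q\sigma<1$ and $(\gamma,q)\ne(1,2\xi)$. Then, for $T\ge6$,*
$$\big(\mathbb E\|\hat f_T-f^*\|_q^q\big)^{1/q}\le CR_{T,q},\qquad R_{T,q}:=T^{-\frac\gamma{\xi(1+\gamma)}}+\Big(\frac{\log T}T\Big)^{\frac1q-\frac{1-\gamma}{1+\gamma}}.\tag{5.2}$$

**Proof.** We always have $\|\hat f_T-f^*\|_q\le Cn$, by $|\hat f_T|\le10n$ and (3.4) with $S=X$. So we may assume that $n$ is large enough for $H\le n$. The same bound shows that the exceptional event in Lemma 3 contributes at most $C/n\le C\delta^{1-q\sigma}$ to $\mathbb E\|\hat f_T-f^*\|_q^q$.

Outside that event, comparison with the projection of $f^*$ onto $[-10\hat H,10\hat H]$ gives
$$|\hat f_T-f^*|\le\min\{|\bar f_n-f^*|,20H\}+|f^*|\,\mathbf 1\{|f^*|>10\hat H\}.$$
Every number in $(10\hat H,H]$ lies in $(5h,10h]$ for some $h\in\mathcal G$ with $\hat H<h\le H$. By (5.1) and Lemma 1,
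$$\int_{|f^*|>10\hat H}|f^*|^q\,d\rho_X\le C\sum_{h\in\mathcal G,\,h\le H}h^q(r(h)+\delta)+C\delta^{1-q\sigma}.$$
Since $r$ is nonincreasing, $h^qr(h)\le C\int_{h/2}^hv^{q-1}r(v)\,dv$. Also $\delta H^q=A^q\delta^{1-q\sigma}$. Hence
$$\mathbb E\|\hat f_T-f^*\|_q^q\le C\int_0^{20H}h^{q-1}\,\mathbb E\,r(h)\,dh+C\delta^{1-q\sigma}.\tag{5.3}$$

We estimate the integral by Corollary 1. The interval $(0,h_n)$ contributes at most $h_n^q$.

The interval $[h_n,1]$ contributes at most $Ch_n^q$ if $q<q_0$, at most $C\delta^\gamma\log n$ if $q=q_0$, and at most $C\delta^\gamma$ if $q>q_0$. If $q\ge q_0$ and $\gamma<1$, then $1-q\sigma<\gamma$, so the last two bounds are at most $C\delta^{1-q\sigma}$. If $\gamma=1$, the case $q=q_0$ is excluded and $\delta^\gamma=\delta^{1-q\sigma}$.

The interval $[1,20H]$ contributes at most
$$C\delta H^q+C\delta^\gamma\int_1^{20H}h^{q-2-\gamma}\,dh .$$
For $q>1+\gamma$, the last term is at most $C\delta^\gamma H^{q-1-\gamma}\le C\delta^{1-q\sigma}$. For $q\le1+\gamma$, it is at most $C\delta^\gamma\log n\le Ch_n^q$, because $q<q_0$.

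Thus (5.3) is at most $C(h_n^q+\delta^{1-q\sigma})$. As $n\asymp T$, this proves (5.2). □

**Proof of Theorem 1(a).** Take $q=\xi=2$ in Theorem 3. The condition $2\sigma<1$ means $\gamma>1/3$, and $\frac12-\sigma=(3\gamma-1)/(2+2\gamma)$. The first term of $R_{T,2}$ dominates for $\gamma>1/2$, and the second dominates otherwise. So $R_{T,2}\asymp R_T$. □

**Remark 5.** The tail estimate also gives more for bounded targets. If $|f^*|\le M$, project $\bar f_n$ onto $[-M,M]$ and integrate (4.3) up to $2M$. This yields the rate $n^{-\gamma/(\xi(1+\gamma))}$ in $L^q$ for every $1\le q<\xi(1+\gamma)$, with a constant also depending on $M$. The comparison inequality for the pinball risk gives this exponent only for $q\le\xi$.

## 6. Lower bounds and examples

We first show that Theorem 3 cannot be improved. The case $q=\xi=2$ of the following result is Theorem 1(b).

**Theorem 4.** *Let $X=\{0,1,2,\dots\}$ and $K(x,x')=\mathbf 1\{x=x'\}$. Let $0<\gamma\le1$, $\xi>1$, $q\ge1$ and $q\sigma<1$. For all large $T$ and every estimator $\tilde f$, there is a measure $\rho$ with*
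$$\mathbb E\|\tilde f-f^*\|_q\ge cR_{T,q}$$
*that satisfies (2.1) with $\mathcal D_0=1$, (2.2) with $b=\tau_0/8$, and $\int|y|\,d\rho\le4$. If $\xi=2$, its conditional densities are bounded by $1$.*

**Proof.** First we construct two conditional distributions. Given $h>0$, put $s=\min\{h,1\}^{\xi-1}$ and let $\nu$ have density
$$b(\xi-1)\sum_{u\in\{0,h\}}|y-u|^{\xi-2}\,\mathbf 1\{|y-u|<1\}.$$
Its total mass is $4b=\tau_0/2$, and $\nu((0,h))=2bs$. For $u\in\{0,h\}$, define
$$P_u=\nu+w_u^-\,\mathrm{Unif}[-2,-1]+w_u^+\,\mathrm{Unif}[h+1,h+2],$$
where $w_u^-=\tau-\nu((-\infty,u))$ and $w_u^+=1-\tau-\nu((u,\infty))$. Both weights are at least $4b$.

The probability measure $P_u$ has $\tau$-quantile $u$ and satisfies (2.2). For $\xi=2$, its density is at most $1$. Bounding the divergence by the $\chi^2$ distance gives
$$\mathrm{KL}(P_h\|P_0)\le(2bs)^2\Big(\frac1{w_0^-}+\frac1{w_0^+}\Big)\le s^2.$$
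Under $P_h$, the conditional excess risk of the value $0$ is at most $2bsh\le sh$.

Second we construct $\rho$. Take $N$ disjoint blocks of $J$ positive integers, and give each of these points mass $p$, where
$$NJp\max\{h,1\}\le1.\tag{6.1}$$
Select one point in each block. The selected points receive the conditional distribution $P_h$, and the other block points receive $P_0$. The point $0$ carries the remaining mass. Outside the blocks we use the distribution $P_0$ constructed with $h=1$. Then $\int|y|\,d\rho\le3+NJph\le4$.

Testing $g=0$ and $g=f^*$ in Definition 2 gives
$$\mathcal D(\lambda)\le\min\{Npsh,\lambda Nh^2\}\le Nh^{1+\gamma}(ps)^{1-\gamma}\lambda^\gamma .$$
So (2.1) holds with $\mathcal D_0=1$ if
$$Nh^{1+\gamma}(ps)^{1-\gamma}\le1.\tag{6.2}$$

Third we use Fano's inequality (see Tsybakov, 2009) in the following form. If each of $J$ distributions has divergence at most $\Lambda$ from a common reference distribution, then every test between them has average error probability at least $1-(\Lambda+\log2)/\log J$. Suppose that
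$$J\ge16,\qquad Tps^2\le\tfrac14\log J.\tag{6.3}$$

Choose the selected points independently and uniformly in their blocks. Fix one block and condition on the choices in the others. As reference, take the law of the sample when this block has no selected point. The divergences are at most $Tps^2$, so every rule misidentifies the selected point with probability at least $1/2$.

If $|\tilde f-f^*|<h/2$ throughout a block, the maximizer of $\tilde f$ in that block is the selected point. Hence the fraction $V$ of blocks containing an error of at least $h/2$ has $\mathbb EV\ge1/2$. Since $V^{1/q}\ge V$, some choice of the selected points satisfies
$$\mathbb E\|\tilde f-f^*\|_q\ge\frac h4(Np)^{1/q}.\tag{6.4}$$

Finally we choose the parameters in two ways. For the first term of $R_{T,q}$, take
$$h=T^{-\gamma/(\xi(1+\gamma))},\qquad J=16,\qquad p=\frac1{2Ts^2},\qquad N=\Big\lfloor\frac1{16p}\Big\rfloor .$$
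Since $Ts^2\ge T^{1/\xi}$, we have $Np\ge1/32$ for large $T$. Conditions (6.1) and (6.3) hold. The left side of (6.2) is at most $(2T)^\gamma(hs)^{1+\gamma}/16=2^\gamma/16$. So (6.4) gives the lower bound $ch$.

For the second term, take
$$N=1,\qquad p=\frac{(1-\sigma)\log T}{8T},\qquad h=p^{-\sigma},\qquad J=\lfloor p^{\sigma-1}\rfloor .$$
Here $h\ge1$ and $s=1$. Condition (6.1) holds, and (6.2) is an equality. Since $\log J\sim(1-\sigma)\log T$, condition (6.3) holds for large $T$. Now (6.4) gives $p^{1/q-\sigma}/4$. The larger of the two lower bounds is at least $cR_{T,q}$. □

**Proof of Example 1.** Constants in this proof may also depend on $\tau$ and the parameters of (1.1). We have $f^*(i)=2^{i\sigma}$ with $0<\sigma<1$. The first moment is therefore finite, and (2.2) holds with $\xi=2$ and $b=\tau_0$.

For an integer $I\ge0$, the function $g(i)=f^*(i)\mathbf 1\{i\le I\}$ has $\Delta(g)\le C2^{-I(1-\sigma)}$ and $\|g\|_K^2\le C2^{2I\sigma}$. Choose $2^{I(1+\sigma)}\asymp1/\lambda$ for $\lambda\le1$, and $I=0$ otherwise. Since $(1-\sigma)/(1+\sigma)=\gamma$, we obtain (2.1).

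Part (a) follows from $\|f^*\|_2^2=\sum_i2^{i(2\sigma-1)}$.

Now let $\gamma>1/3$. Define $S_0=0$ and $S_t=|1-\lambda_t\eta_t|S_{t-1}+\eta_t$. Algorithm (1.1) gives $\mathbb E|g_{T+1}(i)|\le2^{-i}S_T$. Given $S\ge\max\{S_T,1\}$, let $i$ be the least integer with $2^{i(1+\sigma)}\ge2S$. Then $\mathbb E|g_{T+1}(i)|\le f^*(i)/2$, and so
$$\mathbb E\|g_{T+1}-f^*\|_2\ge\tfrac12\,2^{-i(1/2-\sigma)}\ge cS^{-(3\gamma-1)/4}.\tag{6.5}$$
For the parameters (1.2), induction gives $S_T\le1/\lambda_T$. This proves (b).

For (c), put $\alpha_0=(3\gamma-1)/(3\gamma+1)<1/2$. Suppose first that $\alpha\ge\alpha_0$. Since $|1-\lambda_t\eta_t|\le1$ for large $t$, we have $S_T\le CT^{1-\alpha_0}$. Then (6.5) gives the required lower bound $cT^{-\alpha_0/2}$.

Suppose instead that $\alpha<\alpha_0$, and let $V_t=g_t(1)-f^*(1)$. Separating the conditional mean of the update, write
$$V_{t+1}=V_t-\eta_t\big(\Gamma_t(V_t)+\zeta_t\big).$$
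Here $\Gamma_t$ is a deterministic function with Lipschitz constant at most $1+\lambda_1$, because the noise density is at most $1$. The variable $\zeta_t$ is $d_t\mathbf 1\{x_t=1\}$ minus its conditional mean given the past, so $|\zeta_t|\le1$. Since $\rho_X(\{1\})=1/2$, its conditional variance is at least
$$\tfrac14\,\mathbb E\big[d_t^2\mid x_t=1,z_1,\dots,z_{t-1}\big]\ge\tfrac14\tau_0^2(1-2\epsilon_t).$$

For large $T$, let $T'=T-\lfloor T^\alpha\rfloor$ and $\Xi=\sum_{t=T'}^{T-1}\eta_t\zeta_t$. Then $\mathbb E\Xi^2\ge cT^{-\alpha}$, while Azuma's inequality gives $\mathbb E\Xi^4\le CT^{-2\alpha}$. By Hölder's inequality,
$$\mathbb E|\Xi|\ge(\mathbb E\Xi^2)^{3/2}(\mathbb E\Xi^4)^{-1/2}\ge cT^{-\alpha/2}.$$
On the other hand,
$$\Xi+\sum_{t=T'}^{T-1}\eta_t\Gamma_t(0)=V_{T'}-V_T-\sum_{t=T'}^{T-1}\eta_t\big(\Gamma_t(V_t)-\Gamma_t(0)\big),$$
and $\sum_{t=T'}^{T-1}\eta_t\le C$. As $\mathbb E\Xi=0$, we have $\mathbb E|\Xi|\le2\mathbb E|\Xi+u|$ for every constant $u$. It follows that
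$$\max_{T'\le t\le T}\mathbb E|V_t|\ge cT^{-\alpha/2}\ge cT^{-\alpha_0/2}.$$
Since $\|g_t-f^*\|_2\ge|V_t|/\sqrt2$ and $T'\ge T/2$, this proves (c). □

## 7. A gradient method for bounded noise

Example 1 shows that a single run of (1.1) with polynomially decaying parameters is suboptimal even for uniform noise. For bounded noise, this can be repaired by runs with *large* insensitive parameters.

Assume $|y-f^*(x)|\le M$ almost surely, with $M\ge1$. The function $f^*$ may still be unbounded. The construction uses $T$, $\gamma$, $M$ and the constant $A$ of Lemma 1. Let $\epsilon^{(k)}=2^{k+1}M$ for $k\ge1$, and let $L$ be the least positive integer with $\epsilon^{(L)}\ge AT^\sigma$. Run (1.1) on the same sample $L+1$ times, always with $\lambda_t=0$:

- Run $0$ uses $\epsilon_t=0$ and $\eta_t=T^{-\gamma/(1+\gamma)}$. Let $\bar g^{(0)}$ be the average of its first $T$ iterates.
- Run $k$, for $1\le k\le L$, uses $\epsilon_t=\epsilon^{(k)}$ and $\eta_t=\epsilon^{(k)}/(2\kappa^2)$. Let $\bar g^{(k)}$ be the pointwise lower median of its first $T$ iterates.

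Set $v_{L+1}=0$. For $k=L,\dots,0$, let $v_k(x)$ be the projection of $\bar g^{(k)}(x)$ onto the interval with center $v_{k+1}(x)$ and radius $2\epsilon^{(k+1)}$. Training takes $O(T^2\log T)$ arithmetic operations and kernel evaluations. This way of combining scales is in the spirit of Lepski (1990), and the analysis of runs $1,\dots,L$ is a perceptron argument (Novikoff, 1962).

**Theorem 5.** *Under the assumptions of Theorem 1(a), if $|y-f^*(x)|\le M$ almost surely, then*
$$\big(\mathbb E\|v_0-f^*\|_2^2\big)^{1/2}\le CT^{-\min\{\gamma,\,3\gamma-1\}/(2+2\gamma)},$$
*where $C$ may also depend on $M$.*

**Proof.** Consider a run with constant step size $\eta$, and let $g\in\mathcal H_K$. Expanding $\|g_{t+1}-g\|_K^2$ and summing gives
$$\sum_{t=1}^Td_t\big(g_t(x_t)-g(x_t)\big)\le\frac{\|g\|_K^2}{2\eta}+\frac{\eta\kappa^2}2\sum_{t=1}^Td_t^2.\tag{7.1}$$
In run $0$, $d_t$ is a subgradient of $\psi_\tau$ at $g_t(x_t)-y_t$. Convexity therefore yields
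$$\mathbb E\Delta(\bar g^{(0)})\le\mathcal D\Big(\frac1{\eta T}\Big)+\frac{\eta\kappa^2}2\le CT^{-\gamma/(1+\gamma)}.\tag{7.2}$$

In run $k\ge1$, write $\epsilon=\epsilon^{(k)}\ge4M$. We have $d_t(g_t(x_t)-y_t)\ge\epsilon|d_t|$. By (3.2) with $h=\epsilon/4\ge1$,
$$|y_t-g(x_t)|\le\epsilon/2+\Delta_{x_t}(g(x_t))/b .$$
Substituting into (7.1) and using $d_t^2\le|d_t|\le1$, we get
$$\frac\epsilon4\sum_{t=1}^T\mathbb E|d_t|\le\frac{\kappa^2\|g\|_K^2}\epsilon+\frac{T\Delta(g)}b .$$
If $|g_t(x_t)-f^*(x_t)|>2\epsilon$, then $|d_t|\ge\tau_0\ge b$. Take $g=f_{1/(\epsilon T)}$ and use the median property from the proof of Theorem 2. The set $E_k=\{|\bar g^{(k)}-f^*|>2\epsilon^{(k)}\}$ then satisfies
$$\mathbb E\rho_X(E_k)\le C(\epsilon^{(k)})^{-1-\gamma}T^{-\gamma}.\tag{7.3}$$
Put also $E_{L+1}=\{|f^*|>2\epsilon^{(L+1)}\}$. By (3.3), $\rho_X(E_{L+1})\le1/T$.

For $1\le k\le L+1$, we always have $|v_0-v_k|\le4\epsilon^{(k)}$. Projection onto an interval containing $f^*(x)$ cannot increase the distance to $f^*(x)$. By downward induction, $|v_k(x)-f^*(x)|\le2\epsilon^{(k)}$ whenever $x$ lies in none of $E_k,\dots,E_{L+1}$. There are three cases.

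- If $x\in E_{L+1}$, then $|v_0(x)-f^*(x)|\le3|f^*(x)|$.
- If the largest $k$ with $x\in E_k$ is at most $L$, then $|v_0(x)-f^*(x)|\le6\epsilon^{(k+1)}=12\epsilon^{(k)}$.
- If $x$ lies in no $E_k$, then $|v_0(x)-f^*(x)|\le\min\{|\bar g^{(0)}(x)-f^*(x)|,24M\}$. By (3.2) with $h=|\bar g^{(0)}(x)-f^*(x)|/2$, the square of this bound is at most $C\Delta_x(\bar g^{(0)}(x))$.

Combining these cases with (3.4), (7.3) and (7.2) gives
$$\mathbb E\|v_0-f^*\|_2^2\le CT^{2\sigma-1}+CT^{-\gamma}\sum_{k=1}^L(\epsilon^{(k)})^{1-\gamma}+CT^{-\gamma/(1+\gamma)}.$$
The sum is at most $CT^{\sigma(1-\gamma)}$, since it is geometric for $\gamma<1$ and $L$ is bounded for $\gamma=1$. Finally,
$$\sigma(1-\gamma)-\gamma=2\sigma-1=-\frac{3\gamma-1}{1+\gamma},$$
which proves the theorem. □
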